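# Optimal Schatten norms in the Rosenblatt limit for sample autocovariance operators of Hilbert space-valued linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Düker and Zoubouloglou showed that the normalized sample autocovariance operators of certain long-range dependent linear processes converge, in the Hilbert–Schmidt topology, to an operator-valued Rosenblatt distribution. This article determines how far that topology can be strengthened within the Schatten classes $S_p$, when the self-adjoint memory operator $T$ has its spectrum in $(1/4,1/2)$. Convergence in $S_p$ holds for all innovations with a finite fourth moment if and only if $p>1/(2d_{\mathrm e})$, where $d_{\mathrm e}$ is the bottom of the essential spectrum of $T$. For innovations of bounded kurtosis, we give a necessary and sufficient condition for every $0<p\le2$, in terms of $T$ and the innovation covariance, which need not commute. An example shows that the kurtosis assumption cannot be dropped. The proofs rest on upper and lower bounds for the singular values of the limit. When $T$ is scalar and the covariance eigenvalues follow a power law, we also prove an almost sure Weyl law with explicit constants.

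## 1 Introduction

This article asks in which norms the sample autocovariance operators of a long-range dependent linear process satisfy a non-central limit theorem. Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space, and write $x\otimes y\doteq\langle y,\cdot\rangle x$. Consider

$$X_n=\sum_{j=0}^\infty (j+1)^{T-I}\varepsilon_{n-j},\qquad n\in\mathbb Z,\tag{1.1}$$

where $T$ is bounded and self-adjoint and the $\varepsilon_j$ are i.i.d. and centered, with covariance operator $C\neq0$. We assume throughout that

$$\operatorname{spec}(T)\subset[d_-,d_+]\subset(\tfrac14,\tfrac12),\qquad \mathrm E\|\varepsilon_0\|^4<\infty.\tag{1.2}$$

For $h\ge0$, let $\widehat\Gamma_{N,h}\doteq N^{-1}\sum_{n=1}^NX_{n+h}\otimes X_n$ and $\Gamma_h\doteq\mathrm E(X_h\otimes X_0)$, and set

$$R_{N,h}\doteq N\cdot N^{-T}(\widehat\Gamma_{N,h}-\Gamma_h)N^{-T}.\tag{1.3}$$

Düker and Zoubouloglou (2025) constructed a random Hilbert–Schmidt operator $\mathfrak R$, whose law depends only on $T$ and $C$. Under a slightly different moment condition, they proved that for every $H\ge0$,

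$$(R_{N,0},\dots,R_{N,H})\xrightarrow{d}(\mathfrak R,\dots,\mathfrak R)\tag{1.4}$$

in the Hilbert–Schmidt topology.

The operators (1.3) are of trace class, so one may hope for a stronger topology. The trace norm is of particular interest, since it controls the total absolute error of the empirical eigenvalues. We show that the Hilbert–Schmidt class $S_2$ can always be replaced by some $S_p$ with $p<2$, and we find the exact threshold. For every $T$ satisfying (1.2), there are Gaussian innovations for which (1.4) fails in trace norm.

The answer is governed by the sequence

$$\rho_k\doteq\sum_{j\ge k}\lambda_j\big(k^{-T}Ck^{-T}\big),\qquad k\ge1,\tag{1.5}$$

where $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. We prove that $\mathfrak R\in S_p$ exactly when $\rho\in\ell^p$. For innovations of bounded kurtosis, this is also equivalent to (1.4) in $S_p$. When $T=dI$ and $\lambda_j(C)\sim cj^{-\alpha}$, the positive and the negative eigenvalues of $\mathfrak R$ are almost surely asymptotic to explicit multiples of $k^{1-2d-\alpha}$.

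Sample means of (1.1) were studied by Characiejus and Račkauskas (2013) and Düker (2018). For sample autocovariances, Horváth and Kokoszka (2008) treated the real-valued long memory case, and Mas (2002) treated short memory in Hilbert spaces. Düker, Ruiz-Medina and Zoubouloglou (2026) recently obtained non-central limit theorems for general functions of Hilbert space-valued Gaussian sequences, again in a Hilbert norm. For independent observations, Mas (2006) gave a sufficient condition for the central limit theorem in trace class, and Koltchinskii and Lounici (2017) gave two-sided operator norm bounds in the Gaussian case. The finite-dimensional version of $\mathfrak R$ with $T=dI$ and $C=I$ is, up to a constant, the Rosenblatt–Wishart matrix of Nourdin and Zheng (2018). We know of no earlier result on the singular values of $\mathfrak R$ beyond their square summability.

Several of our tools are classical. Bounding singular values by piecewise constant and polynomial approximation is standard for integral operators; see Birman and Solomyak (1977). Our lower bound uses the familiar expression of a Gram determinant as a product of distances. The Weyl law combines a Birman–Schwinger type reduction with the theorem of Marchenko and Pastur (1967). Its exponent agrees with the rule for multiplying free stable laws in Biane's appendix to Bercovici and Pata (1999); see also Arizmendi, Hasebe and Kitagawa (2025). The main difficulties here are that $T$ and $C$ need not commute, and that $\mathfrak R$ involves an infinite centering, so that a lower bound must exclude cancellation.

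Section 2 collects preliminaries and Section 3 states the results. Section 4 contains the singular value estimates, from which the results are derived in Section 5. Section 6 lists open questions, and Appendix A proves the technical lemmas.

## 2 Preliminaries

### *2.1 Notation and terminology*

The letter $K$ denotes a positive constant that may change from line to line and never depends on $N$, $h$ or $k$. We write $x_k\asymp y_k$ if $K^{-1}y_k\le x_k\le Ky_k$. Projections are orthogonal, and the codimension of a projection is the dimension of its kernel.

For a non-increasing sequence $x_k\ge0$ and $q>0$, define the envelope

$$x_k^{(q)}\doteq\max_{1\le j\le k}(j/k)^qx_j .$$

This is the least majorant of $x$ for which $k^qx_k^{(q)}$ is non-decreasing. Monotonicity of $x$ gives $(x_k^{(q)})^p\le Kk^{-qp}\sum_{i\le k}i^{qp-1}x_i^p$. Summing over $k$, we get

$$\sum_k\big(x_k^{(q)}\big)^p\le K\sum_kx_k^p\qquad\text{if }qp>1.\tag{2.1}$$

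### *2.2 Elements of operator theory*

The following facts are standard; see Gohberg and Krein (1969). Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a compact operator $A$. The Schatten class $S_p$ consists of those $A$ with $\|A\|_p\doteq(\sum_ks_k(A)^p)^{1/p}<\infty$. It is a separable Banach space for $p\ge1$, and a Polish space with metric $\|A-B\|_p^p$ for $p<1$. With $\|\cdot\|$ the operator norm,

$$s_{i+j-1}(A+B)\le s_i(A)+s_j(B),\qquad s_j(BAB')\le\|B\|\|B'\|s_j(A),\qquad s_j(A)\le j^{-1/p}\|A\|_p.\tag{2.2}$$

Each $s_j$ is continuous on $S_2$, so $\|\cdot\|_p$ is lower semicontinuous there.

For a trace class operator $A\ge0$, let $r_k(A)\doteq\sum_{j\ge k}\lambda_j(A)$. This quantity is monotone in $A$, and

$$r_k(A)=\min_{\operatorname{codim}Q<k}\operatorname{Tr}(QAQ),\qquad r_k(BAB^*)\le\|B\|^2r_k(A).\tag{2.3}$$

Set $C_k\doteq k^{-T}Ck^{-T}$, so that $\rho_k=r_k(C_k)$. By (2.3),

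$$r_i(C_k)\le(j/k)^{2d_-}r_i(C_j),\qquad j\le k.\tag{2.4}$$

In particular, $\rho$ is non-increasing and $\rho_k\le k^{-2d_-}\operatorname{Tr}C$.

### *2.3 The Rosenblatt limit*

By the spectral theorem, we may identify $\mathbb H$ with a space $L^2(\mathbb Y)$ on which $T$ is multiplication by a function $d(\cdot)$. Let $W$ be a two-sided Brownian motion in $\mathbb H$ with covariance $C$, and let $W^{(r)}$ be its value at $r\in\mathbb Y$. Then $\mathfrak R$ is the self-adjoint integral operator whose kernel is the double Wiener–Itô integral

$$\mathfrak R(r,s)=\int_{\mathbb R^2}'\mathfrak f^{(r,s)}(x,y)\,W^{(r)}(dx)W^{(s)}(dy),\qquad \mathfrak f^{(r,s)}(x,y)\doteq\int_0^1(v-x)_+^{d(r)-1}(v-y)_+^{d(s)-1}dv.\tag{2.5}$$

Düker and Zoubouloglou (2025, Theorem 3.5) prove (1.4) in $S_2$ when $d(r)\in(1/4,1/2)$, $\mathrm E\|\varepsilon_0\|_{L^4(\mathbb Y)}^4<\infty$, and $\mathrm E\varepsilon_0(r)^2/[(1-2d(r))(2d(r)-1/2)]$ is integrable over $\mathbb Y$. The last condition follows from (1.2). An approximation argument, given in Appendix A, removes the $L^4(\mathbb Y)$ condition.

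**Lemma 2.1.** *Under (1.2), the convergence (1.4) holds in $S_2$. Moreover, with $K$ depending only on $d_\pm$,*

$$\mathrm E\|R_{N,h}\|_2^2\le K\,\mathrm E\|\varepsilon_0\|^4,\qquad \mathrm E\|\mathfrak R\|_2^2\ge(\operatorname{Tr}C)^2/16.\tag{2.6}$$

## 3 Main Results

Assumption (1.2) is in force in all statements. We say that (1.4) *holds in $S_p$* if the operators in it belong to $S_p$ almost surely and, for every $H$, the convergence takes place in $S_p^{H+1}$. Only $0<p\le2$ needs to be considered.

We begin with the range of exponents that works for all innovations. Let $d_{\mathrm e}$ be the minimum of the essential spectrum of $T$, and put $p_*\doteq1/(2d_{\mathrm e})\in(1,2)$.

**Theorem 3.1** (Optimal exponent). *If $p>p_*$, then (1.4) holds in $S_p$. On the other hand, for every $T$ satisfying (1.2) there are Gaussian innovations for which $\mathfrak R\notin S_{p_*}$ almost surely.*

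Taking $T=dI$ with $d$ near $1/4$ shows that no single $p<2$ works for all the models of Düker and Zoubouloglou (2025).

For a given covariance, smaller exponents may be possible. We say that the innovations have *bounded kurtosis* if, for some $\kappa<\infty$,

$$\mathrm E\langle\varepsilon_0,x\rangle^4\le\kappa\langle Cx,x\rangle^2,\qquad x\in\mathbb H.\tag{3.1}$$

Gaussian innovations satisfy (3.1) with $\kappa=3$.

**Theorem 3.2** (Exact criterion). *Let $0<p\le2$ and let $\rho$ be as in (1.5).*

1. *If $\sum_k\rho_k^p<\infty$, then $\mathfrak R\in S_p$ almost surely. If (3.1) also holds, then (1.4) holds in $S_p$.*
2. *If $\sum_k\rho_k^p=\infty$, then $\mathfrak R\notin S_p$ almost surely, and $\|R_{N,h}\|_p\to\infty$ in probability for every $h$.*

**Corollary 3.3.** *Suppose $T=dI$ and (3.1). Then (1.4) holds in trace norm if and only if $\sum_jj^{1-2d}\lambda_j(C)<\infty$.*

*Proof:* In this case $\sum_k\rho_k=\sum_j\lambda_j(C)\sum_{k\le j}k^{-2d}$. ∎

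Condition (3.1) cannot be replaced by any moment condition on $\|\varepsilon_0\|$.

**Proposition 3.4.** *Let $T=dI$. There are innovations with $\|\varepsilon_0\|=1$ such that $\mathfrak R\in S_1$ almost surely, but $\|R_{N,0}\|_1\to\infty$ in probability.*

Behind Theorem 3.2 is a dimension-free description of the singular values. Write $\mathfrak s_k\doteq(\mathrm E\,s_k(\mathfrak R)^2)^{1/2}$.

**Theorem 3.5** (Singular values). *For every $q>0$ there is $K=K(q,d_-,d_+)$ such that*

$$K^{-1}\rho_k^{(q)}\le\mathfrak s_k^{(q)}\le K\rho_k^{(q)},\qquad k\ge1.\tag{3.2}$$

*If $\rho_{2k}\ge c\rho_k$ for some $c>0$ and all $k$, then $\mathfrak s_k\asymp\rho_k$. Under (3.1), with $K$ depending also on $\kappa$,*

$$\sup_{N,h}\big(\mathrm E\,s_k(R_{N,h})^2\big)^{1/2}\le K\rho_k^{(q)},\qquad k\ge1.\tag{3.3}$$

Our last result gives exact asymptotics for constant memory. Let $\lambda_1^\pm\ge\lambda_2^\pm\ge\cdots$ be the positive eigenvalues of $\pm\mathfrak R$, and let $\Gamma(\cdot)$ be Euler's function.

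**Theorem 3.6** (Weyl law). *Suppose $T=dI$ and $\lambda_j(C)\sim cj^{-\alpha}$, with $c>0$ and $\alpha>1$. Put $\sigma\doteq\alpha+2d-1$, $\theta_+\doteq1-2d$ and $\theta_-\doteq2d$. Then, almost surely,*

$$\lim_{k\to\infty}k^\sigma\lambda_k^\pm=\frac{c\,\pi^{1-2d}\,\Gamma(d)^2\,\big(\sigma\sin(\pi\theta_\pm/\sigma)\big)^\sigma}{\big(2d\,|\sin(\pi/(2d))|\big)^{2d}\,\big(\alpha\sin(\pi/\alpha)\big)^\alpha}.\tag{3.4}$$

## 4 Singular Value Estimates

Fix $a\in(1/4,d_-)$ and $b\in(d_+,1/2)$, depending only on $d_\pm$. Let $D\subset\mathbb C$ be the closed disc with diameter $[a,b]$. Let $\mathcal F$ be the set of entire functions that are real on $\mathbb R$, and write $\|f\|_D\doteq\max_D|f|$. In this section, constants depend only on $d_\pm$ and on the parameters $q,\kappa,\eta$ where these occur.

### *4.1 The upper bound*

**Definition 4.1.** A pair $(Q,\varrho)$, consisting of a projection and a number $\varrho\ge0$, is *$k$-admissible* if

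$$\big(\mathrm E\|Qf(T)k^{-T}\varepsilon_0\|^4\big)^{1/2}\le\varrho\,\|f\|_D^2\qquad\text{for all }f\in\mathcal F.$$

Removing the leading eigenvectors of $C_k$ does not suffice to obtain a good pair, since $f(T)$ moves them. We also remove some of their images under powers of $T$.

**Lemma 4.2.** *Suppose (3.1) and let $q>0$. For each $k$ there is a projection $Q_k$ of codimension at most $2k$ such that $(Q_k,K\rho_k^{(q)})$ is $k$-admissible.*

*Proof:* By (3.1) and Minkowski's inequality in an orthonormal basis, $(\mathrm E\|A\varepsilon_0\|^4)^{1/2}\le\sqrt\kappa\,\mathrm E\|A\varepsilon_0\|^2$ for every bounded $A$. So it suffices to bound second moments.

Write $C_k=\sum_j\lambda_j(C_k)e_j\otimes e_j$ and $n_j\doteq\lfloor\sqrt{k/j}\rfloor$. Let the kernel of $Q_k$ be spanned by the vectors $T^ie_j$ with $0\le i<n_j$. Its dimension is at most $\sum_{j\le k}\sqrt{k/j}\le2k$.

Let $z_0$ and $r_0$ be the center and radius of $D$. There is $\theta\in(0,1)$, depending only on $d_\pm$, with $\|T-z_0I\|\le\theta r_0$. Expand $f$ at $z_0$. The first $n_j$ terms of $f(T)e_j$ are annihilated by $Q_k$, so Cauchy's estimates give $\|Q_kf(T)e_j\|\le\|f\|_D\,\theta^{n_j}/(1-\theta)$. Hence

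$$\mathrm E\|Q_kf(T)k^{-T}\varepsilon_0\|^2\le K\|f\|_D^2\sum_j\theta^{2n_j}\lambda_j(C_k).$$

The terms with $j>k$ contribute at most $\rho_k$ to the sum. If $2^i\le k$ and $2^i\le j<2^{i+1}$, then $\theta^{2n_j}\le K(2^i/k)^{q+1}$. By (2.4), the eigenvalues in this range add up to at most $\rho_{2^i}\le(k/2^i)^q\rho_k^{(q)}$. Summing over $i$ completes the proof. ∎

Next we decompose the estimator. Given $N$ and $k$, put $m\doteq\lceil N/k\rceil$ and divide $\mathbb Z$ into the blocks $\{(i-1)m+1,\dots,im\}$. Let $Y_n\doteq N^{-T}X_n$, let $\bar Y_n$ be the average of $Y$ over the block containing $n$, and let $V_n\doteq Y_n-\bar Y_n$. Then

$$R_{N,h}=F-\mathrm EF+Z,\tag{4.1}$$

where

$$F\doteq\sum_{n=1}^N\big(\bar Y_{n+h}\otimes Y_n+V_{n+h}\otimes\bar Y_n\big),\qquad Z\doteq\sum_{n=1}^N\big(V_{n+h}\otimes V_n-\mathrm E(V_{n+h}\otimes V_n)\big).$$

Since $\bar Y$ is constant on blocks, $F$ has rank at most $2k+1$.

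**Lemma 4.3.** *If $(Q,\varrho)$ is $k$-admissible, then*

$$\|Q(\mathrm EF)Q\|_1\le Kk\varrho,\qquad \mathrm E\|QZQ\|_2^2\le Kk\varrho^2.\tag{4.2}$$

*If also $\operatorname{codim}Q\le2k$, then $\mathrm E\,s_{8k}(R_{N,h})^2\le K\varrho^2$.*

*Proof:* We have $Y_n=\sum_iy_{n,i}(T)k^{-T}\varepsilon_i$, where

$$y_{n,i}(z)\doteq(n-i+1)^{z-1}(k/N)^z\quad\text{for }i\le n,$$

and $y_{n,i}\doteq0$ for $i>n$. Let $\bar y_{n,i},v_{n,i}\in\mathcal F$ be the corresponding coefficients of $\bar Y_n$ and $V_n$. Put $\chi\doteq(mk/N)^{1/2}\ge1$ and $\varphi(x)\doteq\max(x^{a-1},x^{b-1})$. We claim that, with $x=(|n-i|+1)/m$,

$$\|y_{n,i}\|_D\le\frac\chi m\varphi(x),\qquad \|\bar y_{n,i}\|_D\le\frac{K\chi}m\min(1,\varphi(x)),\qquad \|v_{n,i}\|_D\le\frac{K\chi}m\varphi(x)\min(1,x^{-1}).\tag{4.3}$$

The first bound holds because $a\le\operatorname{Re}z\le b<1/2$ on $D$. For $x\le3$, averaging it gives $\|\bar y_{n,i}\|_D\le\chi m^{-1}\int_0^4\varphi$, and the other two bounds follow. For $x>3$ and $i>n$, all three coefficients vanish. For $x>3$ and $i\le n$, the block average involves values of $t\mapsto t^{z-1}$ with $|t-x|\le1$. There this function is bounded by $Kx^{b-1}$ and its derivative by $Kx^{b-2}$. This proves (4.3).

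In $\mathrm EF$, only products of an innovation with itself survive. Admissibility, (4.3) and the identity $\|u\otimes u'\|_1=\|u\|\|u'\|$ give

$$\|Q(\mathrm EF)Q\|_1\le K\varrho\frac{N\chi^2}{m^2}\sup_{l\in\mathbb Z}\sum_{j\in\mathbb Z}\varphi\Big(\frac{|j|+1}m\Big)\min\Big(1,\varphi\Big(\frac{|j+l|+1}m\Big)\Big).$$

The terms with $|j|<m$ add up to at most $Km$, because $\varphi\in L^1(0,1)$. So do the remaining terms, by Cauchy–Schwarz, because $\min(1,\varphi)\in L^2(0,\infty)$. Since $N\chi^2/m=k$, the first bound in (4.2) follows.

If $m=1$, then $Z=0$. Otherwise $\chi^2\le2$. Let $w_j$ be the last bound in (4.3) at $x=(|j|+1)/m$. The function $\varphi(x)\min(1,x^{-1})$ is decreasing, and it belongs to $L^{4/3}(0,\infty)$ because $a>1/4$. Thus $\|w\|_{\ell^{4/3}}^4\le K/m$. Lemma A.1 and Young's convolution inequality yield

$$\mathrm E\|QZQ\|_2^2\le2\varrho^2N\|w\|_{\ell^{4/3}}^4\le Kk\varrho^2.$$

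Finally, if $\operatorname{codim}Q\le2k$, then $R_{N,h}-QR_{N,h}Q$ has rank at most $4k$. By (4.1) and (2.2),

$$s_{8k}(R_{N,h})\le s_k(Q(\mathrm EF)Q)+s_k(QZQ)\le k^{-1}\|Q(\mathrm EF)Q\|_1+k^{-1/2}\|QZQ\|_2,$$

and (4.2) gives the last assertion. ∎

### *4.2 The lower bound*

Fix $q>0$. Call $n$ a *record* if $j^q\rho_j\le n^q\rho_n$ for all $j\le n$; in that case $\rho_n>0$. By maximizing $j^q\rho_j$ over $j\le k$, we see that

$$\text{for every }k\text{ there is a record }n\le k\text{ with }\rho_k^{(q)}=(n/k)^q\rho_n.\tag{4.4}$$

**Proposition 4.4.** *For every $\eta\in(0,1)$ there is $\delta=\delta(\eta,q,d_-,d_+)\in(0,1)$ such that, for all records $n\ge1/\delta$,*

$$\mathrm P\big(s_{\lceil\delta n\rceil}(\mathfrak R)\ge\rho_n\big)\ge1-\eta.$$

The proof compares the terms of (4.1) at an index of order $k/L$, with $L$ large. The contribution of $Z$ grows at most like $L^{1/2}$, while $a>1/4$ forces that of $F$ to grow faster.

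*Proof:* The law of $\mathfrak R$ depends only on $T$ and $C$, so we may take Gaussian innovations. Rescale $C$ so that $\rho_n=1$. Let $k$ be the power of two in $(n/8,n/4]$. Since $n$ is a record, and by (2.4),

$$\rho_k^{(q)}\le8^q,\qquad r_{4k}(C_k)\ge r_n(C_n)=1.\tag{4.5}$$

*Step 1: isolating a positive operator.* Take $h=0$ and let $N$ be a multiple of $k$. Since $V$ sums to zero on each block, $F=\sum_{t=1}^N\bar Y_t\otimes\bar Y_t\ge0$. Enlarge the kernel of the projection $Q_k$ of Lemma 4.2 by the $k$ leading eigenvectors of $Q_k(\mathrm EF)Q_k$. The resulting projection $Q$ has codimension at most $3k$. By (4.2) and (4.5), the operator $G\doteq QFQ$ satisfies

$$\mathrm E\operatorname{Tr}G\le Kk,\qquad \|\mathrm EG\|\le K,\qquad \mathrm E\|QZQ\|_2^2\le Kk.\tag{4.6}$$

*Step 2: a determinant bound.* Let $L\ge2$ be a power of two, to be chosen later; the constants $K$ will not depend on it. Suppose $l\doteq k/L$ is an integer. Split $\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_l$ of length $M\doteq N/l$, and put

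$$g_i\doteq M^{-1/2}Q\sum_{t\in I_i}Y_t.$$

Each $I_i$ is a union of blocks, so Cauchy–Schwarz gives $G\ge\sum_ig_i\otimes g_i$. Therefore

$$\prod_{i=1}^l\lambda_i(G)\ge\det(\langle g_i,g_j\rangle)_{i,j\le l}=\prod_{i=1}^l\|\Pi_ig_i\|^2,\tag{4.7}$$

where $\Pi_i$ is the projection whose kernel is spanned by $\ker Q$ and $g_1,\dots,g_{i-1}$. Its codimension is less than $4k$.

Condition on the innovations up to time $(i-1)M$. Then $\Pi_i$ is fixed, and $\Pi_ig_i$ is Gaussian with covariance

$$\frac1M\sum_{t=1}^M\Pi_i\phi_t(T)C_k\phi_t(T)\Pi_i,\qquad \phi_t(x)\doteq(k/N)^x\sum_{j=1}^tj^{x-1}.$$

On the spectrum of $T$ we have $\phi_t(x)\ge(kt/N)^x$, which is at least $(L/2)^a$ for $t>M/2$. By (2.3) and (4.5), this covariance has trace at least $\frac12(L/2)^{2a}\ge L^{2a}/4$.

Now let $g$ be any Gaussian vector whose covariance has positive eigenvalues $\mu_j$ with sum $\tau$. Whatever its mean, $\|g\|^2\ge\sum_j\mu_j(x_j+\zeta_j)^2$ for some constants $x_j$ and standard normal variables $\zeta_j$. Convexity of $t\mapsto t^{-1/4}$ gives

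$$\mathrm E\|g\|^{-1/2}\le\tau^{-1/4}\sup_{x\in\mathbb R}\mathrm E|x+\zeta_1|^{-1/2}\le K\tau^{-1/4}.$$

Successive conditioning thus yields $\mathrm E\prod_i\|\Pi_ig_i\|^{-1/2}\le(KL^{-a/2})^l$. By Markov's inequality, (4.6) and (4.7), with probability at least $1-\eta$ we have

$$\prod_{i=1}^l\lambda_i(G)\ge(L^{2a}/K)^l,\qquad \operatorname{Tr}G\le KLl,\qquad \|QZQ\|_2^2\le KLl.\tag{4.8}$$

*Step 3: comparison.* Fix a negative power of two $\vartheta<4a-1$, and suppose $j\doteq\vartheta l/2$ is an integer. On the event (4.8), the product of the first $2j$ eigenvalues of $G$ is at most $(KL/\vartheta)^{\vartheta l}$, by the inequality of arithmetic and geometric means. The other $(1-\vartheta)l$ factors are at most $\lambda_{2j}(G)$. Hence

$$\lambda_{2j}(G)\ge K^{-1}L^{(2a-\vartheta)/(1-\vartheta)}.$$

On the other hand, $G=QR_{N,0}Q+\mathrm EG-QZQ$, so

$$\lambda_{2j}(G)\le s_j(R_{N,0})+\|\mathrm EG\|+j^{-1/2}\|QZQ\|_2\le s_j(R_{N,0})+KL^{1/2}.$$

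Since $(2a-\vartheta)/(1-\vartheta)>1/2$, we can fix $L$ so large that (4.8) implies $s_j(R_{N,0})\ge1$.

Put $\delta\doteq\vartheta/(16L)$. For $n\ge1/\delta$, the number $j=\vartheta k/(2L)$ is a power of two exceeding $\delta n\ge1$. So $j$ and $l$ are indeed integers, and $j\ge\lceil\delta n\rceil$. The set $\{A:s_j(A)\ge1\}$ is closed in $S_2$. Letting $N\to\infty$ and using Lemma 2.1 completes the proof. ∎

## 5 Proofs of Main Results

### *5.1 Proof of Theorem 3.5*

For $k\ge8$, (3.3) follows from Lemmas 4.2 and 4.3, since $\rho^{(q)}_{\lfloor k/8\rfloor}\le16^q\rho_k^{(q)}$. For $k<8$ it follows from (2.6), since $\rho_k^{(q)}\ge8^{-q}\operatorname{Tr}C$. Apply (3.3) to Gaussian innovations and let $N\to\infty$. Fatou's lemma gives $\mathfrak s_k\le K\rho_k^{(q)}$, and hence the upper bound in (3.2).

With $q=1$ this implies $\mathfrak s_k\le Kk^{-2d_-}\operatorname{Tr}C$. By (2.6), for every $j$,

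$$(\operatorname{Tr}C)^2/16\le j\,\mathfrak s_1^2+Kj^{1-4d_-}(\operatorname{Tr}C)^2.$$

Choosing $j$ large gives $\mathfrak s_1\ge\rho_1/K$.

Given $k$, choose $n$ by (4.4), and take $\delta$ from Proposition 4.4 with $\eta=1/2$. If $n\ge1/\delta$, then

$$\mathfrak s_k^{(q)}\ge(\delta n/k)^q\,\mathfrak s_{\lceil\delta n\rceil}\ge\delta^q\rho_k^{(q)}/2.$$

If $n<1/\delta$, then $\mathfrak s_k^{(q)}\ge k^{-q}\mathfrak s_1\ge\delta^q\rho_k^{(q)}/K$. This proves (3.2).

Finally, suppose $\rho_{2k}\ge c\rho_k$ for all $k$. Then for some $q$ we have $\rho_j\le K(k/j)^q\rho_k$ whenever $j\le k$, and therefore $\mathfrak s_k\le K\rho_k$. By (3.2) with $q+1$, for each $k$ there is $j\le k$ with

$$\rho_k\le K(j/k)^{q+1}\mathfrak s_j\le K(j/k)\rho_k.$$

Hence $j\ge k/K_1$ for a fixed integer $K_1$, and $\mathfrak s_j\ge\rho_k/K$. Replacing $k$ by $K_1k$ gives $\mathfrak s_k\ge\rho_{K_1k}/K\ge\rho_k/K$. ∎

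### *5.2 Proof of Theorem 3.2*

Fix $q>1/p$. If $\rho\in\ell^p$ and (3.1) holds, then (3.3), (2.1) and Lemma A.2 give (1.4) in $S_p$. Applying this to Gaussian innovations with covariance $C$ shows that $\mathfrak R\in S_p$ even without (3.1).

Now suppose $\rho\notin\ell^p$. For each interval $[2^i,2^{i+1})$ that contains a record, let $n_i$ be its smallest record. Every record $n$ in that interval satisfies $n^q\rho_n\le2^qn_i^q\rho_{n_i}$. So (4.4) gives

$$\sum_k\rho_k^p\le K\sum_i\sum_{k\ge n_i}(n_i/k)^{qp}\rho_{n_i}^p\le K\sum_in_i\rho_{n_i}^p,$$

and the last series diverges.

Fix $\eta\in(0,1)$, take $\delta$ from Proposition 4.4, and discard the finitely many $n_i<1/\delta$. Put $j_i\doteq\lceil\delta n_i\rceil$ and $E_i\doteq\{s_{j_i}(\mathfrak R)\ge\rho_{n_i}\}$. The intervals $(j_i/2,j_i]$ have bounded overlap, so

$$\delta\sum_in_i\rho_{n_i}^p\mathbf 1_{E_i}\le\sum_ij_i\,s_{j_i}(\mathfrak R)^p\le K\|\mathfrak R\|_p^p.$$

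Integrate over $\Omega_t\doteq\{\|\mathfrak R\|_p\le t\}$. Since $\mathrm P(E_i\cap\Omega_t)\ge\mathrm P(\Omega_t)-\eta$, the divergence of the series forces $\mathrm P(\Omega_t)\le\eta$. As $\eta$ and $t$ are arbitrary, $\|\mathfrak R\|_p=\infty$ almost surely.

The set $\{A:\|A\|_p\le t\}$ is closed in $S_2$. Lemma 2.1 therefore gives $\mathrm P(\|R_{N,h}\|_p\le t)\to0$ for every $t$. ∎

### *5.3 Proof of Theorem 3.1*

Let $p_*<p\le2$, and choose $d<d_{\mathrm e}$ with $2dp>1$. The spectral projection $Q$ of $T$ for $[d,\infty)$ has finite codimension, and $\|Qf(T)k^{-T}\|\le k^{-d}\|f\|_D$. Thus $(Q,k^{-2d}(\mathrm E\|\varepsilon_0\|^4)^{1/2})$ is $k$-admissible. Lemma 4.3 for large $k$, and (2.6) for the remaining $k$, give $\mathrm E\,s_k(R_{N,h})^2\le Kk^{-4d}$. Lemma A.2 now gives (1.4) in $S_p$.

For the converse, let $\Pi_j$ be the spectral projection of $T$ for $(-\infty,d_{\mathrm e}+1/\log(j+1)]$. These projections decrease and have infinite rank. Choose orthonormal vectors $e_j\in\operatorname{ran}\Pi_j$, and take Gaussian innovations with covariance

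$$C=\sum_jc_j\,e_j\otimes e_j,\qquad c_j\doteq j^{-1}(\log(j+1))^{-3/2}.$$

Fix $k$, and put $C'\doteq\sum_{j\ge k}c_je_j\otimes e_j\le C$ and $B\doteq k^T\Pi_k$. Then $\|B\|\le\mathrm e\,k^{d_{\mathrm e}}$ and $C'=\Pi_kC'\Pi_k\le BC_kB$. By (2.3),

$$\mathrm e^2k^{2d_{\mathrm e}}\rho_k\ge r_k(C')=\sum_{j\ge2k-1}c_j\ge K^{-1}(\log(k+1))^{-1/2}.$$

Since $2d_{\mathrm e}p_*=1$ and $p_*<2$, the series $\sum_k\rho_k^{p_*}$ diverges. Theorem 3.2 completes the proof. ∎

### *5.4 Proof of Proposition 3.4*

Since $4d(1-d)<1$, we can choose $\alpha$ with $2-2d<\alpha<1/(2d)$. Let $(e_j)$ be an orthonormal basis, and let $c_j$ be proportional to $j^{-\alpha}$ with $\sum_jc_j=1$. Let $\varepsilon_0$ take each of the values $\pm e_j$ with probability $c_j/2$. Then $\lambda_j(C)=c_j$ and $\sum_jj^{1-2d}c_j<\infty$, so $\mathfrak R\in S_1$ by Theorem 3.2.

Choose $t>1/\alpha$ so close to $1/\alpha$ that $1-t(\alpha-1)>2d$. Let $\Pi$ project onto the closed span of those $e_j$ with $j\ge N^t$ that do not occur among $\pm\varepsilon_1,\dots,\pm\varepsilon_N$. The expected total weight of the indices $j\ge N^t$ that do occur is at most

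$$N\sum_{j\ge N^t}c_j^2=o\Big(\sum_{j\ge N^t}c_j\Big).$$

Hence $\operatorname{Tr}(\Pi C)\ge N^{-t(\alpha-1)}/K$ with probability tending to one.

Since $\Pi$ annihilates $\varepsilon_1,\dots,\varepsilon_N$, we also have

$$\mathrm E\sum_{n=1}^N\|\Pi X_n\|^2\le\sum_{n=1}^N\sum_{j\ge n}(j+1)^{2d-2}\le KN^{2d}.$$

Using $\Gamma_0\ge C$, we conclude that

$$\|R_{N,0}\|_1\ge-\operatorname{Tr}(\Pi R_{N,0})\ge N^{1-2d}\operatorname{Tr}(\Pi C)-N^{-2d}\sum_{n=1}^N\|\Pi X_n\|^2\to\infty$$

in probability. ∎

### *5.5 Proof of Theorem 3.6*

We use two published results.

**(a)** For $0<d<1/2$, the $m$-th eigenvalue of the kernel $|u-v|^{2d-1}$ on $L^2[0,1]$ is asymptotic to $2\Gamma(2d)\cos(\pi d)(\pi m)^{-2d}$. See Dostanić (1998) and Veillette and Taqqu (2013).

**(b)** Fix $y\in\mathbb N$, and let $\mathsf X_n$ be an $n\times yn$ matrix of independent standard normal variables. Let $\mathsf A_n$ and $\mathsf D_n$ be nonrandom real diagonal matrices whose spectral distributions converge weakly to probability measures $\mu_{\mathsf A}$ and $\mu_{\mathsf D}$. Then the spectral distribution of $\mathsf A_n+n^{-1}\mathsf X_n\mathsf D_n\mathsf X_n^*$ converges almost surely to a nonrandom probability measure $\mu$. Its Stieltjes transform $g(z)=\int(\lambda-z)^{-1}\mu(d\lambda)$ satisfies

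$$g(z)=g_{\mathsf A}\Big(z-y\int\frac{t\,\mu_{\mathsf D}(dt)}{1+tg(z)}\Big),\qquad \operatorname{Im}z>0,$$

where $g_{\mathsf A}$ is the Stieltjes transform of $\mu_{\mathsf A}$. See Marchenko and Pastur (1967) and Silverstein and Bai (1995, Theorem 1.1).

*Step 1: a series representation.* For $T=dI$, the kernel $\mathfrak f$ in (2.5) does not depend on $(r,s)$. It is the kernel of $J^*J$, where $J:L^2(\mathbb R)\to L^2[0,1]$ has kernel $(v-x)_+^{d-1}$. The operator $JJ^*$ has kernel $\mathrm B(d,1-2d)|u-v|^{2d-1}$, where $\mathrm B$ is the beta function. By (a) and the reflection formula, the positive eigenvalues of $\mathfrak f$ satisfy $\nu_m\sim\Gamma(d)^2(\pi m)^{-2d}$.

Expanding $\mathfrak f$ in its eigenfunctions gives

$$\mathfrak R=\sum_m\nu_m(\xi_m\otimes\xi_m-C),$$

where the $\xi_m$ are independent centered Gaussian vectors with covariance $C$. Write $c_j\doteq\lambda_j(C)$. In the corresponding eigenvectors, the matrix of $\mathfrak R$ is $(\sqrt{c_ic_j}\,\mathsf S_{ij})$, where

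$$\mathsf S_{ij}\doteq\sum_m\nu_m(\zeta_{mi}\zeta_{mj}-\delta_{ij})$$

and the $\zeta_{mi}$ are independent standard normal variables. After dividing $\mathfrak R$ by $c\,\Gamma(d)^2\pi^{-2d}$, we may assume that $\nu_m\sim m^{-2d}$ and $c_j\sim j^{-\alpha}$.

A superscript $>M$ will indicate that a sum is restricted to $m>M$. Put $v_M\doteq\sum_{m>M}\nu_m^2\le KM^{1-4d}$. Then $\mathrm E(\mathsf S_{ij}^{>M})^2\le2v_M$ and $\mathrm E(\mathsf S_{ij}^{>M})^4\le Kv_M^2$, and entries with disjoint index sets are independent.

Fix $\eta\in(0,1/2)$. From now on, $n$ tends to infinity along the sequence $\lfloor(1+\eta)^i\rfloor$. Let $M$ depend on $n$, and let $(x_i),(x_i')$ be probability vectors depending on $n$, with entries uniformly $O(1/n)$. Then $\sum_{i,j}x_ix_j'(\mathsf S_{ij}^{>M})^2$ has mean at most $2v_M$ and variance $O(v_M^2/n)$. By the Borel–Cantelli lemma, almost surely for all large $n$,

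$$\sum_{i,j}x_ix_j'(\mathsf S_{ij}^{>M})^2\le3v_M.\tag{5.1}$$

*Step 2: finite sections.* Put $\beta\doteq1/(2d)\in(1,2)$, $\gamma\doteq1/\alpha\in(0,1)$, and

$$A_d\doteq\int_0^\infty\frac{x^{-4d}\,dx}{1+x^{-2d}}=\frac{\pi\beta}{|\sin\pi\beta|},\qquad B_\alpha\doteq\int_0^\infty\frac{dx}{1+x^\alpha}=\frac{\pi\gamma}{\sin\pi\gamma}.$$

For $\tau\in\mathbb R$, consider the matrix

$$\mathsf M_n(\tau)\doteq n^{2d-1}(\mathsf S_{ij})_{i,j\le n}-\tau n^{-\alpha}\operatorname{diag}(c_1^{-1},\dots,c_n^{-1}).$$

First truncate the sums defining $\mathsf S_{ij}$ at $m=yn$. The centering $n^{2d-1}\sum_{m\le yn}\nu_m$ tends to $\int_0^yx^{-2d}dx$. By (b), the truncated matrix has a limiting spectral distribution whose Stieltjes transform $g_y$ satisfies

$$g_y=-\int_0^1\frac{dx}{\tau x^\alpha+\omega_y},\qquad \omega_y\doteq z+\int_0^y\frac{x^{-4d}g_y}{1+x^{-2d}g_y}\,dx.$$

By the Hoffman–Wielandt inequality and (5.1), for large $n$ the truncation changes the spectral distribution by at most $Ky^{1/2-2d}$ in the bounded Lipschitz metric. So the truncated limits form a Cauchy sequence as $y\to\infty$. Their limit $\mu_\tau$ is the almost sure limiting spectral distribution of $\mathsf M_n(\tau)$. By dominated convergence, its Stieltjes transform satisfies

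$$g=-\int_0^1\frac{dx}{\tau x^\alpha+\omega},\qquad \omega\doteq z+A_d\,g^{\beta-1}.\tag{5.2}$$

Here powers are principal, and the integral over $(0,\infty)$ is evaluated by scaling for $g>0$ and then by analytic continuation.

Let $\mathcal N_\pm(t,A)$ count the eigenvalues of $\pm A$ that exceed $t$, and let $P_n$ project onto the first $n$ eigenvectors of $C$. For $\tau>0$, Sylvester's law of inertia shows that $\mathcal N_\pm(\tau n^{-\sigma},P_n\mathfrak RP_n)$ is the number of positive eigenvalues of $\pm\mathsf M_n(\pm\tau)$. Put $M_+(\tau)\doteq\mu_\tau((0,\infty))$ and $M_-(\tau)\doteq\mu_{-\tau}((-\infty,0))$. Lemma A.3 shows that these measures have no atoms, and gives

$$n^{-1}\mathcal N_\pm(\tau n^{-\sigma},P_n\mathfrak RP_n)\to M_\pm(\tau)\ \text{ a.s.},\qquad \lim_{\tau\to\infty}\tau^{1/\sigma}M_\pm(\tau)=\ell_\pm,\tag{5.3}$$

where

$$\ell_\pm\doteq(A_d^{2d}B_\alpha^\alpha)^{1/\sigma}\,\frac\sigma\pi\sin\frac{\pi\theta_\pm}\sigma.\tag{5.4}$$

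*Step 3: removing the projection.* Write $P_n^\perp\doteq I-P_n$. Fix $\epsilon\in(0,1)$ and put $j\doteq\lceil\epsilon n\rceil$. Up to an operator of rank at most $2j$, the operator $P_n^\perp\mathfrak R$ equals

$$P_n^\perp\mathfrak R^{>j}P_j^\perp-\Big(\sum_{m\le j}\nu_m\Big)P_n^\perp C.$$

The second term has norm at most $Kj^{1-2d}n^{-\alpha}$. For the first, apply (5.1) with weights proportional to $c_i\mathbf 1_{i>n}$ and $c_i\mathbf 1_{i>j}$. Its squared Hilbert–Schmidt norm is then eventually at most $Kj^{1-4d}(nj)^{1-\alpha}$.

Since $\mathfrak R-P_n\mathfrak RP_n=P_n^\perp\mathfrak R+P_n(P_n^\perp\mathfrak R)^*$, (2.2) gives, almost surely for all large $n$,

$$s_{6j}(\mathfrak R-P_n\mathfrak RP_n)\le K\epsilon^{(\alpha-1)/2}(\epsilon n)^{-\sigma},$$

with $K$ independent of $\epsilon$.

Take $\epsilon\doteq\eta\tau^{-1/\sigma}$ and $t_n\doteq\tau n^{-\sigma}$. If $\tau$ is large enough, the last bound is at most $\eta t_n$. Weyl's inequalities then give

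$$\mathcal N_\pm((1+\eta)t_n,P_n\mathfrak RP_n)-6j\le\mathcal N_\pm(t_n,\mathfrak R)\le\mathcal N_\pm((1-\eta)t_n,P_n\mathfrak RP_n)+6j.$$

Multiply by $t_n^{1/\sigma}=\tau^{1/\sigma}/n$ and use (5.3), with $\tau$ large. All limit points of $t_n^{1/\sigma}\mathcal N_\pm(t_n,\mathfrak R)$ lie within $K\eta$ of $\ell_\pm$, where $K$ does not depend on $\eta$. The ratio of consecutive values of $t_n$ tends to $(1+\eta)^{-\sigma}$. By monotonicity, the same conclusion therefore holds for $t^{1/\sigma}\mathcal N_\pm(t,\mathfrak R)$ as $t\downarrow0$.

Letting $\eta\downarrow0$ along a sequence, we get $\mathcal N_\pm(t,\mathfrak R)\sim\ell_\pm t^{-1/\sigma}$ almost surely. Equivalently, $k^\sigma\lambda_k^\pm\to\ell_\pm^\sigma$. Restoring the factor $c\,\Gamma(d)^2\pi^{-2d}$ gives (3.4). ∎

## 6 Some Open Questions

**Question 1.** Düker and Zoubouloglou (2025) allow $d(r)$ to approach $1/4$ or $1/2$, under an integrability condition. Assumption (1.2) excludes this. What replaces the sequence (1.5) in that case?

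**Question 2.** Is there a Weyl law for a non-constant memory function? Theorem 3.5 gives the order of the singular values when $\rho_{2k}\asymp\rho_k$, but the proof of Theorem 3.6 uses $T=dI$.

## A Some Technical Results

**Lemma A.1.** *Let $w\in\ell^2(\mathbb Z)$ be nonnegative, and let $A_{n,i},B_{n,i}$ be bounded operators with*

$$(\mathrm E\|A_{n,i}\varepsilon_0\|^4)^{1/4}\le\varrho_1w_{n+h-i},\qquad(\mathrm E\|B_{n,i}\varepsilon_0\|^4)^{1/4}\le\varrho_2w_{n-i}.$$

*Then $U\doteq\sum_{n=1}^N(\sum_iA_{n,i}\varepsilon_i)\otimes(\sum_iB_{n,i}\varepsilon_i)$ satisfies*

$$\mathrm E\|U-\mathrm EU\|_2^2\le2\varrho_1^2\varrho_2^2\sum_{n,n'=1}^N\Big(\sum_jw_jw_{j+n-n'}\Big)^2.$$

*Proof:* By Fatou's lemma, it suffices to treat finite sums over $i$. Put $U_{ii'}\doteq\sum_nA_{n,i}\varepsilon_i\otimes B_{n,i'}\varepsilon_{i'}$. The variables $U_{ii'}-\mathrm EU_{ii'}$ belonging to different sets $\{i,i'\}$ are orthogonal in $L^2(\Omega;S_2)$. Each has norm at most $\varrho_1\varrho_2\sum_nw_{n+h-i}w_{n-i'}$, and each set corresponds to at most two ordered pairs. Squaring and summing over $i,i'$ gives the claim. ∎

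*Proof of Lemma 2.1:* With $\varphi$ as in Lemma 4.3, we have $\|N^{-T}(j+1)^{T-I}\|\le w_j\doteq N^{-1}\varphi((j+1)/N)$ for $j\ge0$. Put $w_j\doteq0$ for $j<0$. Splitting the sum at $j=N$ gives, for $0\le l<N$,

$$\sum_jw_jw_{j+l}\le KN^{-2a}(1+l)^{2a-1}+K/N\le KN^{-2a}(1+l)^{2a-1}.$$

Since $a>1/4$, the double sum in Lemma A.1 is bounded uniformly in $N$. This proves the first inequality in (2.6).

Choose an orthonormal basis of $L^2(\mathbb Y)$ contained in $L^4(\mathbb Y)$, and let $P_n$ project onto its first $n$ elements. The theorem quoted in Section 2.3 applies to the innovations $P_n\varepsilon_i$. Denote the corresponding operators by $R_{N,h}^{[n]}$ and $\mathfrak R^{[n]}$, the latter being (2.5) with $P_nW$ in place of $W$. By bilinearity and Lemma A.1,

$$\sup_N\mathrm E\|R_{N,h}-R_{N,h}^{[n]}\|_2^2\le K\big(\mathrm E\|\varepsilon_0\|^4\,\mathrm E\|\varepsilon_0-P_n\varepsilon_0\|^4\big)^{1/2}\to0.$$

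Under (1.2), the norms $\|\mathfrak f^{(r,s)}\|_{L^2(\mathbb R^2)}$ are uniformly bounded. The Itô isometry therefore gives

$$\mathrm E\|\mathfrak R-\mathfrak R^{[n]}\|_2^2\le K\operatorname{Tr}(C)\,\mathrm E\|\varepsilon_0-P_n\varepsilon_0\|^2\to0.$$

These two approximations prove (1.4) in $S_2$.

Finally, $\mathfrak f^{(r,s)}\ge0$, so the cross term in the Itô isometry is nonnegative. Thus

$$\mathrm E\,\mathfrak R(r,s)^2\ge\mathrm E\varepsilon_0(r)^2\,\mathrm E\varepsilon_0(s)^2\,\|\mathfrak f^{(r,s)}\|_{L^2(\mathbb R^2)}^2.$$

Since $\mathfrak f^{(r,s)}\ge1/4$ on $[-1,0]^2$, integrating over $r,s$ gives the second inequality in (2.6). ∎

**Lemma A.2.** *Let $0<p\le2$. If $\mathrm E\,s_k(R_{N,h})^2\le x_k^2$ for all $N,h,k$, where $x\in\ell^p$ is nonnegative, then (1.4) holds in $S_p$.*

*Proof:* By Lemma 2.1 and Skorokhod's representation, we may assume that (1.4) holds almost surely in $S_2$. Fatou's lemma gives $\mathrm E\,s_k(\mathfrak R)^2\le x_k^2$. So all the operators lie in $S_p$ almost surely. By (2.2), for each $n$,

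$$\|R_{N,h}-\mathfrak R\|_p^p\le2n\|R_{N,h}-\mathfrak R\|_2^p+2\sum_{k>n}\big(s_k(R_{N,h})+s_k(\mathfrak R)\big)^p.$$

The first term tends to zero as $N\to\infty$. The second has expectation at most $K\sum_{k>n}x_k^p$. Hence $\|R_{N,h}-\mathfrak R\|_p\to0$ in probability. ∎

**Lemma A.3.** *Let $\mu_\tau$ be probability measures whose Stieltjes transforms satisfy (5.2). Then $\mu_\tau$ has no atoms and, with $\ell_\pm$ as in (5.4),*

$$\mu_\tau((0,\infty))\sim\ell_+\tau^{-1/\sigma},\qquad \mu_{-\tau}((-\infty,0))\sim\ell_-\tau^{-1/\sigma},\qquad\text{as }\tau\to+\infty.$$

*Proof:* Both $g$ and $\omega$ lie in the upper half-plane. Let $\phi,\psi\in(0,\pi)$ be their respective arguments. By (5.2) and Cauchy–Schwarz, $\operatorname{Im}g\ge|g|^2\operatorname{Im}\omega$. The inequality $\sin((\beta-1)\phi)\ge(\beta-1)\sin\phi$ gives $\operatorname{Im}\omega\ge A_d(\beta-1)|g|^{\beta-2}\operatorname{Im}g$. Together these yield

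$$A_d(\beta-1)|g|^\beta\le1\tag{A.1}$$

for all $z$ and $\tau$. In particular, $\mu_\tau$ has no atoms.

Define

$$\Phi(z)\doteq\int_0^1\log(\omega+\tau x^\alpha)\,dx+(1-2d)A_d\,g^\beta.$$

Since $(1-2d)\beta=\beta-1$, (5.2) gives $\Phi'=-g$. So $\operatorname{Im}\Phi(iy)$ and $\int\arg(iy-\lambda)\mu_\tau(d\lambda)$ have the same derivative in $y>0$. Both tend to $\pi/2$ as $y\to\infty$, and hence they coincide. It follows that

$$\pi\mu_\tau((0,\infty))=\lim_{y\downarrow0}\operatorname{Im}\Phi(iy).\tag{A.2}$$

Now let $|\tau|\to\infty$, with $z=iy$ and $0<y\le1$. By (A.1), $w\doteq\omega/\tau$ tends to zero uniformly in $y$. Extending the integrals to $(0,\infty)$ shows that

$$\int_0^1\frac{dx}{x^\alpha+w}=B_\alpha w^{\gamma-1}+O(1),\qquad\int_0^1\log(1+wx^{-\alpha})\,dx=\alpha B_\alpha w^\gamma+O(|w|).\tag{A.3}$$

For each fixed $\tau$ of large modulus, (5.2), (A.1) and (A.3) show that $|\omega|$ stays away from zero as $y\downarrow0$. We can therefore choose $y=y(\tau)$ so small that $y=o(|\omega|)$ and $\operatorname{Im}\Phi(iy)$ is within $\tau^{-2}$ of the limit (A.2). With $u\doteq B_\alpha w^\gamma$, equations (5.2) and (A.3) become

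$$\omega=A_d\,g^{\beta-1}(1+o(1)),\qquad g=-\tau^{-1}B_\alpha w^{\gamma-1}(1+o(1)).\tag{A.4}$$

Consequently, both $g\omega$ and $A_d\,g^\beta$ equal $-u(1+o(1))$.

Taking moduli gives $|u|\sim|g||\tau||w|\sim|\tau|(|u|/A_d)^{2d}(|u|/B_\alpha)^\alpha$, that is,

$$|u|\sim(A_d^{2d}B_\alpha^\alpha/|\tau|)^{1/\sigma}.\tag{A.5}$$

Taking arguments in (A.4) gives $\psi=(\beta-1)\phi+o(1)$, and a second relation that depends on the sign of $\tau$. We solve them using $1+(\beta-1)(1-\gamma)=\beta\gamma\sigma$.

- If $\tau>0$, then $\arg w=\psi$ and $\phi=\pi-(1-\gamma)\psi+o(1)$. Hence $\arg u\to\pi(1-2d)/\sigma$.
- If $\tau<0$, then $\arg w=\psi-\pi$ and $\phi=(1-\gamma)(\pi-\psi)+o(1)$. Hence $\arg u\to-2\pi d/\sigma$.

Finally, $\arg(\omega+\tau x^\alpha)=\pi\mathbf 1_{\tau<0}+\arg(1+wx^{-\alpha})$. By (A.3),

$$\operatorname{Im}\Phi(iy)=\pi\mathbf 1_{\tau<0}+\big(\alpha-(1-2d)\big)\operatorname{Im}u+o(|u|)=\pi\mathbf 1_{\tau<0}+\sigma\operatorname{Im}u+o(|u|).$$

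Since $\sigma>1/2$, (A.5) shows that $\tau^{-2}=o(|u|)$. Combining the last display with (A.2), (A.5) and the limits of $\arg u$ proves the lemma. ∎
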